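\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Expected Cost of a Non-Lipschitz Gradient for a Modified Nonlinear Conjugate Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ni and Zhang capped the conjugate coefficient of a PRP-type method in order to handle non-Lipschitz gradients, but saw no numerical gain on $\ell_p$-regularized regression with $p=3/2$. We ask what a non-Lipschitz gradient costs on average. First, for a tame, possibly nonconvex function with $\theta$-H\"older gradient and a random linear perturbation, we bound the expected number of iterations of every method with an angle condition and Wolfe steps. The bound has order $\log(1/\eps)$ for $\theta>1/2$, $\log^2(1/\eps)$ for $\theta=1/2$, and $\eps^{2-1/\theta}$ for $\theta<1/2$. Second, we show that the capped method attains all three orders, so that $p=3/2$ is exactly the critical exponent for regression. On the same regression instances, the methods without the cap need only $O(\log(1/\eps))$ iterations for every $p\in(1,2)$.
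\end{abstract}

\noindent\textbf{Keywords:} nonlinear conjugate gradient $\cdot$ non-Lipschitz gradient $\cdot$ smoothed analysis $\cdot$ tame function

\section{Introduction}
We study the problem
\[
\min f(x),\qquad x\in\R^n,
\]
for a function $f$ of class $C^1$. Write $g_k=\nabla f(x_k)$. A nonlinear conjugate gradient (NCG) method takes $d_0=-g_0$ and iterates
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,
\]
stopping if the gradient vanishes. We measure its cost by
\[
N(\eps)=\#\{k:\|g_k\|\ge\eps\}.
\]
Strong convergence, $g_k\to0$, means that $N(\eps)$ is finite for all $\eps>0$.

\subsection{The step length}
The exact line search minimizes $f(x_k+\alpha d_k)$ over $\alpha>0$. A Wolfe search \cite{W} asks only that $s_k=\alpha_kd_k$ satisfy
\begin{equation}\label{wolfe}
f(x_k+s_k)\le f(x_k)+\rho\langle g_k,s_k\rangle,\qquad
\langle\nabla f(x_k+s_k),s_k\rangle\ge\sigma\langle g_k,s_k\rangle,
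\end{equation}
where $0<\rho<\sigma<1$. Such a step exists along every descent direction if $f$ is bounded below. When $2\rho<\sigma$, the interpolation search of Li, Ni and Zhang \cite{LNZ} finds one.

\subsection{The search direction}
Put $y_k=g_{k+1}-g_k$. The PRP coefficient \cite{PR,P} and its variants PRP+ \cite{GN} and PRP-Y \cite{Y} are
\[
\beta_k^{\rm PRP}=\frac{\langle g_{k+1},y_k\rangle}{\|g_k\|^2},\qquad
\beta_k^{\rm PRP+}=(\beta_k^{\rm PRP})_+,\qquad
\beta_k^{\text{PRP-Y}}=\Big(\beta_k^{\rm PRP}-\frac{\nu\|y_k\|^2\langle g_{k+1},d_k\rangle}{\|g_k\|^4}\Big)_+,
\]
with $\nu>1/4$. To dispense with Lipschitz continuity of $\nabla f$, the MPRP method of \cite{LNZ} adds a cap:
\[
\beta_k^{\rm MPRP}=\min\big\{\beta_k^{\text{PRP-Y}},\ \kappa\|g_{k+1}\|/\|d_k\|\big\},\qquad\kappa>0.
\]
By \cite[Lemma 2.1]{LNZ}, every step along an MPRP direction satisfies the angle condition
\begin{equation}\label{angle}
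\langle g_k,s_k\rangle\le-\mu\|g_k\|\|s_k\|
\end{equation}
with $\mu=\frac{4\nu-1}{4\nu(1+\kappa)}$. This property is called adequate descent there.

Fix $\rho,\sigma$ and $\mu\in(0,1]$. We call a sequence $(x_k)$ \emph{admissible} for $f$ if it stops only at a stationary point and, whenever $g_k\ne0$, some $s_k\ne0$ satisfies \eqref{wolfe}, \eqref{angle} and $f(x_{k+1})\le f(x_k+s_k)$. For $f$ bounded below, this covers MPRP and steepest descent with any Wolfe search or with the exact search. With $c_1=(1-\sigma)\mu<1$, admissibility gives
\begin{equation}\label{basic}
f(x_k)-f(x_{k+1})\ge\rho\mu\|g_k\|\|s_k\|,\qquad
\|\nabla f(x_k+s_k)-g_k\|\ge c_1\|g_k\|.
\end{equation}

\subsection{The number of iterations}
The non-Lipschitz test problem of \cite{LNZ} is
\begin{equation}\label{reg}
f(x)=\tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|_p^p,\qquad\lambda>0,\quad 1<p<2,
\end{equation}
with $p=3/2$ and random data. On bounded sets it satisfies
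\begin{equation}\label{holder}
\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\theta
\end{equation}
with $\theta=p-1$. In that experiment the cap brought no visible benefit, and the authors suggested that the iterates bypass the non-Lipschitz region. This leads to our question: \emph{how many iterations does that region cost on average, and does the cap reduce the cost?}

The general worst-case bounds under \eqref{holder} are polynomial in $1/\eps$. Gradient descent finds a gradient of norm $\eps$ in $O(\eps^{-1-1/\theta})$ steps \cite{Ya}. For strongly convex $f$, Chen, Kelley and Wang \cite{CKW} show that it comes within distance $\eps$ of the minimizer in $O(\eps^{-2(1-\theta)/(1+\theta)}\log(1/\eps))$ steps. Rates in terms of a Kurdyka--\L ojasiewicz exponent are given in \cite{AGKR}.

For generic data there are qualitative results. Shen and Mousavi \cite{SM} show that the minimizer of \eqref{reg} typically has no zero entry. Drusvyatskiy, Ioffe and Lewis \cite{DIL} show that almost every linear perturbation of a semialgebraic function has finitely many critical points, all strongly regular. These results do not control an expectation, because the local constants blow up near the exceptional data. Logarithmic bounds in the smoothed model of Spielman and Teng \cite{ST} are known for zero-sum games \cite{AS}, and for convex functions with Lipschitz gradient under Wishart perturbations \cite{CC}. We know of no such analysis for a H\"older gradient.

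\subsection{Our contribution}
Throughout, $0<\theta<1$ and $\gamma=1/\theta-1$. For $T\ge2$ let
\[
\Phi_\theta(T)=\begin{cases}\log T,&\theta>1/2,\\ \log^2T,&\theta=1/2,\\ T^{1/\theta-2},&\theta<1/2.\end{cases}
\]
Our answer has three parts.
\begin{itemize}
\item Let $f$ be tame, for instance semialgebraic, and satisfy \eqref{holder}. After a random linear perturbation of size $\tau$, admissible sequences in a fixed ball satisfy $\E N(\eps)=O(\tau^{-1/\theta}\Phi_\theta(\tau/\eps))$. We assume neither convexity nor any growth condition.
\item MPRP with the exact search attains this order in both $\tau$ and $\eps$, for every $\kappa$. Without tameness the bound is false for every $\theta$.
\item For \eqref{reg} with random $b$, the sharp order is $\Phi_{p-1}(1/\eps)$. On the instances where MPRP attains it, PRP, PRP+ and PRP-Y with the same search need $O(\log(1/\eps))$ iterations. Thus for $p\le3/2$ the cap increases the order of the expected cost.
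\end{itemize}

Section \ref{sec2} measures the region where the Hessian is large. Section \ref{sec3} proves the upper bound, and Section \ref{sec4} the lower bounds. Section \ref{sec5} compares the four methods on \eqref{reg}, and Section \ref{sec6} concludes.

\section{The non-Lipschitz region of a tame function}\label{sec2}
Fix an o-minimal structure on the real field, and call its definable sets and maps \emph{tame}. A family is tame if it is jointly definable in its variables and parameters. For example, one may take all functions given by a fixed formula in polynomials, absolute values, real powers, $\exp$ and $\log$, with the coefficients as parameters \cite{DM}. We use the following facts.
\begin{itemize}
\item[(T1)] A tame family of nonempty sets has a tame selection.
\item[(T2)] A tame function on $\R^n$ is $C^2$ near almost every point. The boundary of a tame subset of $\R^n$ has dimension at most $n-1$. The graph of a tame map has the dimension of its domain.
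\item[(T3)] In a tame family of sets, the number of connected components is bounded. In a tame family of maps of one real variable, each domain splits into boundedly many points and open intervals on which every coordinate is $C^1$ and monotone.
\item[(T4)] If a member of a tame family has dimension at most $d$ and lies in a ball of radius $t$, then it meets at most $C(t/r)^d$ cubes of a coordinate grid of mesh $r\le t$. Here $C$ depends only on the family.
\end{itemize}
For (T1)--(T3) see \cite{D}. Fact (T4) is the usual covering bound \cite{YC}, and it follows from (T3) by induction on $d$. Indeed, translate the grid so that each of its hyperplanes cuts the set in dimension less than $d$; this changes the count by a bounded factor. A cube meeting the set then contains one of its components or meets one of these $O(t/r)$ sections.

In this section and the next, $\mathcal F$ is a tame family of $C^1$ functions on $\R^n$, and $c,C$ denote positive constants depending only on $\mathcal F,\theta,\mu,\rho,\sigma$. We write $B_R$ for the closed ball of radius $R$ about $0$, and
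\[
f_v(x)=f(x)-\langle v,x\rangle.
\]
The first lemma is a form of Yomdin's quantitative Sard theorem \cite{YC}. We prove it by selecting a curve, in the manner of Kurdyka \cite{K}.

\begin{lemma}\label{values}
Let $f\in\mathcal F$, $v\in\R^n$ and $r,\Delta>0$, and let $P$ be a coordinate cube of side $l$. If $f_v(x_k)$ is nonincreasing, then at most $C(1+rl/\Delta)$ indices $k$ satisfy
\[
x_k\in P,\qquad\|\nabla f_v(x_k)\|\le2r,\qquad f_v(x_k)-f_v(x_{k+1})\ge\Delta.
\]
\end{lemma}
\begin{proof}
Let $P'=\{x\in P:\|\nabla f_v(x)\|\le2r\}$ and $V=f_v(P')$. By (T1) there is a map $z:V\to P'$ with $f_v(z(t))=t$, tame in all parameters. Split $V$ into at most $C$ pieces by (T3). On each interval,
\[
1=\langle\nabla f_v(z(t)),z'(t)\rangle\le2r\sum_i|z_i'(t)|.
\]
Each $z_i$ is monotone there, so the interval has length at most $2nrl$. The values $f_v(x_k)$ being counted lie in $V$ and are at least $\Delta$ apart.
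\end{proof}

Let $S(L)$ be the set of points $x$ such that $f$ is not $C^2$ near $x$, or $\|\nabla^2f(x)\|>L$. We measure this set on the graph of the gradient, in $\R^{2n}$.

\begin{lemma}\label{thin}
There is $C_0\ge1$, depending only on $\mathcal F$, with the following property. Let $f\in\mathcal F$ satisfy \eqref{holder} on $B_3$ with $H\ge1$, and put
\[
L(t)=C_0H^{1/\theta}t^{-\gamma},\qquad
G_t=\{(x,\nabla f(x)):x\in S(L(t))\cap B_2,\ \|\nabla f(x)\|\le4\}.
\]
For $0<r\le t\le1$, the set $G_t$ is covered by $Ct^{1-n}$ balls of radius $Ct$, and at most $Ctr^{-n}$ cubes of the grid of mesh $r$ lie within distance $2r$ of $G_t$.
\end{lemma}
\begin{proof}
Put $\delta=(t/H)^{1/\theta}\le t$. Given $x\in B_2$, let $P\subset B_3$ be the coordinate cube with center $x$ and diameter $\delta$. The gradient oscillates by at most $t$ on $P$. By (T3), each $\partial_if$ has total variation at most $Ct$ on every coordinate segment in $P$, with $C$ depending only on $\mathcal F$. By (T2) and Fubini's theorem, the mean of $\|\nabla^2f\|$ over $P$ is therefore at most $C_0t/\delta=L(t)$, for a suitable $C_0$. So $P$ contains a point outside $S(L(t))$.

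If $x\in S(L(t))$, it follows that $P$ meets the boundary $Z$ of $S(L(t))$. Hence $G_t$ lies within distance $2t$ of the graph of $\nabla f|_Z$. These graphs belong to one tame family and have dimension at most $n-1$. Applying (T4) with mesh $t$ in a fixed ball gives the first claim.

In each of the covering balls, the $n$-dimensional graph of $\nabla f$ meets at most $C(t/r)^n$ cubes of mesh $r$, again by (T4). Thus $G_t$ meets at most $Ctr^{-n}$ cubes. Each has boundedly many cubes within distance $2r$.
\end{proof}

\section{Expected complexity of the algorithm}\label{sec3}
Let $N_R(v,\eps)$ be the supremum, over all sequences admissible for $f_v$, of
\[
\#\{k:x_k\in B_R,\ \|\nabla f_v(x_k)\|\ge\eps\}.
\]
It bounds $N(\eps)$ whenever the initial level set lies in $B_R$. The starting point and all choices of the method may depend on $v$. We will bound $N_R$ by a Borel function of $v$, so its expectation may be read as an outer expectation.

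We need two elementary estimates. For fixed $a,a'\in(0,1]$ and $0<\eps\le a/2$,
\begin{equation}\label{phi}
\sum_{\eps/2<r\le1}\ \sum_{r\le t\le1}t^{1-\gamma}\asymp\Phi_\theta(1/\eps),\qquad
\int_\eps^a\!\int_0^{a'}(r+t)^{-\gamma}\,dt\,\frac{dr}r\asymp\Phi_\theta(1/\eps),
\end{equation}
where the sums run over powers of two. Indeed, the inner sum and the inner integral have order $1$, $\log(2/r)$ or $r^{1-\gamma}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

\begin{theorem}\label{main}
Let $f\in\mathcal F$ satisfy \eqref{holder} on $B_{3R}$, and let $v$ be uniform on $B_\tau$, where $0<\tau\le HR^\theta$. Then for $0<\eps\le\tau/2$,
\[
\E N_R(v,\eps)\le CR\,(H/\tau)^{1/\theta}\,\Phi_\theta(\tau/\eps).
\]
\end{theorem}
\begin{proof}
The functions $f(Rx)/(\tau R)$ again form a tame family, and this rescaling preserves admissibility. It replaces $H$ by $HR^\theta/\tau$ and $\eps$ by $\eps/\tau$. So we may assume $R=\tau=1$ and $H\ge1$. Take an admissible sequence and write $g_k=\nabla f_v(x_k)$. For each power of two $r$, let $n_r$ count the indices with $x_k\in B_1$ and $r\le\|g_k\|<2r$.

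\emph{Large gradients.} For such an index, \eqref{basic} and \eqref{holder} give
\begin{equation}\label{hstep}
\|s_k\|\ge\min\{1,(c_1r/H)^{1/\theta}\}.
\end{equation}
By \eqref{basic} and Lemma \ref{values} with $P=[-1,1]^n$, we get $n_r\le C(1+(H/r)^{1/\theta})$. On $B_1$ the norm $\|\nabla f_v\|$ ranges over an interval of length at most $2H$, so at most three values $r\ge H$ have $n_r\ne0$. Summing over $r$, we obtain for every $v$
\begin{equation}\label{det}
N_1(v,\eta)\le C(H/\eta)^{1/\theta},\qquad0<\eta\le1.
\end{equation}

\emph{Small gradients.} Fix $r\le1$. If $k$ is counted by $n_r$, then $z_k=(x_k,\nabla f(x_k))$ lies in the part of the graph of $\nabla f$ inside $B_1\times B_3$. By (T4), at most $Cr^{-n}$ grid cubes $Q$ of mesh $r$ meet this part. For each of them, let $t(Q)$ be the largest power of two $t\in[r,1]$ with $\operatorname{dist}(Q,G_t)>2r$, and let $t(Q)=r$ if there is none. These labels do not depend on $v$. We have
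\begin{equation}\label{count}
\#\{Q:t(Q)=t\}\le Ctr^{-n}.
\end{equation}
For $t=1$ this follows from the total count. For $t<1$ it follows from Lemma \ref{thin}, since then $\operatorname{dist}(Q,G_{2t})\le2r$.

Let $k$ be counted by $n_r$, with $z_k\in Q$ and $t=t(Q)$. We claim that
\begin{equation}\label{step}
\|s_k\|\ge cr/L(t).
\end{equation}
For $t=r$ this is \eqref{hstep}. Suppose $t>r$. By \eqref{basic}, the segment from $x_k$ to $x_k+s_k$ has a first point $\bar x$ with $\|\nabla f(\bar x)-\nabla f(x_k)\|=c_1r$. If $\|\bar x-x_k\|\ge r$, then \eqref{step} holds because $L(t)\ge1$. Otherwise every $x\in[x_k,\bar x]$ satisfies
\[
x\in B_2,\qquad\|\nabla f(x)\|\le4,\qquad\|(x,\nabla f(x))-z_k\|\le2r.
\]
Since $\operatorname{dist}(Q,G_t)>2r$, this segment avoids $S(L(t))$. Hence $c_1r\le L(t)\|\bar x-x_k\|$, which proves \eqref{step}.

Each such iteration decreases $f_v$ by at least $cr^2/L(t)$. Apply Lemma \ref{values} to the projection of $Q$ on the first factor of $\R^n\times\R^n$. It shows that $Q$ contributes at most $CL(t(Q))$ to $n_r$. Moreover, $Q$ contributes nothing unless $v$ is within $2r$ of its projection on the second factor. This event $E_Q$ has probability at most $Cr^n$. Thus, for all admissible sequences at once,
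\[
n_r\le C\sum_QL(t(Q))\,\mathbf 1_{E_Q}.
\]
By \eqref{count}, the right side has expectation at most
\[
C\sum_{r\le t\le1}tL(t)\le CH^{1/\theta}\sum_{r\le t\le1}t^{1-\gamma}.
\]
Sum over $\eps/2<r\le1$ using \eqref{phi}, and add \eqref{det} with $\eta=1$.
\end{proof}

The same estimates say in what sense admissible iterates bypass the non-Lipschitz region.

\begin{corollary}
In Theorem \ref{main}, let $R=\tau=1$ and $0<\eta\le1$. With probability at least $1-C\eta$, every admissible sequence has at most $C(H/\eta)^{1/\theta}$ iterates in $B_1\cap S(L(\eta))$.
\end{corollary}
\begin{proof}
If some $x\in B_1\cap S(L(\eta))$ has $\|\nabla f_v(x)\|<\eta$, then $v$ is within $\eta$ of the second projection of $G_\eta$. By Lemma \ref{thin}, this has probability at most $C\eta^{1-n}\eta^n$. Otherwise \eqref{det} applies.
\end{proof}

\section{The zig-zag of MPRP}\label{sec4}
It is remarked in \cite[Section 5.1]{LNZ} that the cap may cause zig-zagging. We show that it can lock MPRP into a cycle of two directions, like the one familiar from steepest descent \cite{Ak}.

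In this section the line search is exact and
\[
f(\xi,\zeta)=\varphi(\xi)+\psi(\zeta),
\]
where $\varphi,\psi$ are strongly convex $C^1$ functions on $\R$. Write $x_k=(\xi_k,\zeta_k)$, $g_k=(u_k,w_k)$ and $y_k=(\Delta u_k,\Delta w_k)$. Exactness gives $\langle g_{k+1},d_k\rangle=0$. Hence PRP-Y coincides with PRP+, and $\beta_k^{\rm PRP}=\langle g_{k+1},y_k\rangle/\langle d_k,y_k\rangle$.

Call $d_k$ \emph{inward} if each of its entries has a negative product with the corresponding entry of $g_k$. In that case, let $\chi_k\in(0,\pi/2)$ be the acute angle between $d_k$ and the $\zeta$-axis, and put $\hat\chi_k=\arctan|\Delta w_k/\Delta u_k|$. Finally, set
\[
\omega=\operatorname{arccot}\kappa\in(0,\pi/2),\qquad\kappa_0=\sin(\omega/3),\qquad M=2\kappa_0^{-3}.
\]

\begin{lemma}\label{turn}
Let $d_k$ be inward and $g_{k+1}\ne0$. Then $|u_{k+1}/w_{k+1}|=\cot\chi_k$, and exactly one entry of the gradient changes sign. Suppose it is the first, in which case we speak of a $u$-step. Then $0<w_{k+1}/w_k<1$, the direction $d_{k+1}$ is inward, and
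\[
\chi_{k+1}=\begin{cases}
\hat\chi_k&\text{for PRP},\\
\min\{\hat\chi_k,\frac\pi2-\chi_k\}&\text{for PRP+ and PRP-Y},\\
\max\big\{\min\{\hat\chi_k,\frac\pi2-\chi_k\},\ \omega-\chi_k\big\}&\text{for MPRP}.
\end{cases}
\]
The same holds for a $w$-step after exchanging the coordinates.
\end{lemma}
\begin{proof}
Reflect the axes so that $d_k=\|d_k\|(\sin\chi_k,\cos\chi_k)$. Then $u_k,w_k<0$, and both entries of $y_k$ are positive. Also $g_{k+1}=\pm\|g_{k+1}\|(\cos\chi_k,-\sin\chi_k)$, with the plus sign in a $u$-step. This proves the claims about the gradient.

In a $u$-step, define $\chi$ by $\beta_k\|d_k\|/\|g_{k+1}\|=\cot(\chi_k+\chi)$ and $0<\chi_k+\chi<\pi$. Then $d_{k+1}$ is a positive multiple of $(-\sin\chi,\cos\chi)$. Since $y_k$ is a positive multiple of $(\cos\hat\chi_k,\sin\hat\chi_k)$, the PRP coefficient corresponds to $\chi=\hat\chi_k$. The value $\beta_k=0$ corresponds to $\chi=\pi/2-\chi_k$, and the cap to $\chi=\omega-\chi_k$. The three formulas follow because the cotangent is decreasing. In each case $0<\chi<\pi/2$, so $d_{k+1}$ is inward.
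\end{proof}

\begin{lemma}\label{trap}
Let $h>0$. Suppose that $\varphi$ is $Mh$-strongly convex, that $\psi'$ is $h$-Lipschitz on $[\zeta_0,\infty)$, and that
\begin{equation}\label{start}
w_0<0,\qquad\omega/3\le\arctan|u_0/w_0|\le2\omega/3.
\end{equation}
Let $\ell(r)$ be the length of the interval $\{\xi:|\varphi'(\xi)|\le r\}$. Then MPRP satisfies $\chi_{k+1}=\omega-\chi_k$ for all $k$, and
\[
N(\eps)\ge\frac1{Mh}\int_\eps^{|w_0|}\frac{dr}{\ell(Mr)},\qquad0<\eps\le|w_0|.
\]
\end{lemma}
\begin{proof}
We show by induction that $d_k$ is inward and
\[
\chi_k\in[\omega/3,2\omega/3],\qquad\zeta_k\ge\zeta_0,\qquad-w_k\ge\kappa_0\|g_k\|>0.
\]
For $k=0$ this follows from \eqref{start} and $\cos(2\omega/3)\ge\kappa_0$. Assume it for $k$, and put $\delta=\|x_{k+1}-x_k\|$. Then $\zeta_{k+1}>\zeta_k$, and
\[
|\xi_{k+1}-\xi_k|\ge\kappa_0\delta,\qquad|\Delta u_k|\ge Mh\kappa_0\delta,\qquad|\Delta w_k|\le h\delta.
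\]
By exactness, $\|g_k\|\ge\langle y_k,d_k\rangle/\|d_k\|\ge Mh\kappa_0^2\delta$. Therefore
\[
|\Delta w_k|\le\kappa_0\|g_k\|/2\le|w_k|/2.
\]
So $g_{k+1}\ne0$, the step is a $u$-step, and $-w_{k+1}=\|g_{k+1}\|\sin\chi_k\ge\kappa_0\|g_{k+1}\|$. Furthermore $\tan\hat\chi_k\le1/(M\kappa_0)<\tan(\omega/3)$, so $\hat\chi_k<\omega-\chi_k$. Lemma \ref{turn} gives $\chi_{k+1}=\omega-\chi_k$ and completes the induction.

Now let $|w_{k+1}|\le r\le|w_k|$. Both $|u_k|$ and $|u_{k+1}|$ are at most $|w_k|/\kappa_0\le2r/\kappa_0\le Mr$. Hence
\[
|\Delta w_k|\le h|\xi_{k+1}-\xi_k|/\kappa_0\le Mh\,\ell(Mr).
\]
The integral of $1/\ell(Mr)$ over $[|w_{k+1}|,|w_k|]$ is thus at most $Mh$. Sum over the indices with $|w_k|\ge\eps$. If there are infinitely many, there is nothing to prove.
\end{proof}

The proof bounds the first index with $\|g_k\|<\eps$, so the lower bounds below also hold for the usual stopping time.

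We will apply the lemma to $\varphi'(\xi)=a_1\xi+a_2\operatorname{sgn}(\xi)|\xi|^\theta-t$ with $a_1,a_2>0$. Where $|\varphi'|\le r$, we have $a_2|\xi|^\theta\le r+|t|$, and so $\varphi''\ge c(r+|t|)^{-\gamma}$. Consequently
\begin{equation}\label{ell}
\ell(r)\le Cr(r+|t|)^\gamma,
\end{equation}
with $C$ depending only on $a_2$ and $\theta$.

\begin{theorem}\label{lower}
Fix $\theta\in(0,1)$ and $\kappa>0$. There are $R,H\ge1$ and $c>0$ for which the following holds. In both cases below, $f$ satisfies \eqref{holder} on $B_{3R}$, $v$ is uniform on $B_\tau$, and MPRP applied to $f_v$ stays in $B_R$ from a starting point independent of $v$.
\begin{itemize}
\item[(i)] For the tame family $f(\xi,\zeta)=\frac{|\xi|^{1+\theta}}{1+\theta}+\frac\tau2(M\xi^2+\zeta^2)$, $0<\tau\le1$, we have
\[
\E N(\eps)\ge c\,\tau^{-1/\theta}\Phi_\theta(\tau/\eps),\qquad0<\eps\le\tau/2.
\]
\item[(ii)] For $\tau=1$ there is a strongly convex $f$ on $\R^2$ with $\E N(\eps)\ge c\,\eps^{-\gamma}$ for all small $\eps$. In particular, Theorem \ref{main} fails without tameness.
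\end{itemize}
\end{theorem}
\begin{proof}
In both cases $f$ will be $\tau$-strongly convex with $\nabla f(0)=0$. Choose $x_0$ by
\[
\nabla f(x_0)=\frac\tau{\sin(\omega/6)}\big(\tan(\omega/2),\,-1\big).
\]
Subtracting $v\in B_\tau$ turns this vector by at most $\omega/6$. So \eqref{start} holds, and $|w_0|\ge\tau$. By strong convexity, the minimizer of $f_v$ lies in $B_1$, and the iterates lie within $\|g_0\|/\tau$ of it. This gives a radius $R$ depending only on $\kappa$.

(i) The functions satisfy \eqref{holder} on $B_{3R}$ with one constant $H$. The density of $v_1$ is at least $c/\tau$ on $[0,\tau/2]$. Lemma \ref{trap} with $h=\tau$ and \eqref{ell} give
\[
\E N(\eps)\ge\frac c{\tau^2}\int_\eps^\tau\!\int_0^{\tau/2}(r+t)^{-\gamma}\,dt\,\frac{dr}r.
\]
Rescale $r$ and $t$ by $\tau$ and use \eqref{phi}.

(ii) Choose $a\in(0,1]$ with $a\sum_{j\ge1}2^{-j\gamma}\le1/4$, and set
\[
U_j=\bigcup_{i\in\mathbb Z}\big(i2^{-j},\ i2^{-j}+a2^{-j/\theta}\big),\qquad
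U=\bigcup_{j\ge1}U_j,\qquad X(u)=\frac1M\int_0^u\mathbf 1_U.
\]
An interval of length $r\le1$ contains a dyadic interval of length $2^{-j}\in(r/4,r/2]$, so $X$ increases on it by at least $cr^{1/\theta}$. Thus $X$ is a bijection of $\R$ whose inverse is $\theta$-H\"older on bounded sets and has difference quotients at least $M$. Define $f$ by $\nabla f(\xi,\zeta)=(X^{-1}(\xi),\zeta)$. For $f_v$ we then have $\ell(r)=M^{-1}|U\cap[v_1-r,v_1+r]|$.

Let $r=2M\eps$, and choose $J$ with $16r\le2^{-J}<32r$. The points within distance $r$ of $U_1\cup\dots\cup U_J$ fill a fraction of $[0,1/2]$ that is at most
\[
\sum_{j\le J}2^j(a2^{-j/\theta}+2r)\le\tfrac14+4r2^J\le\tfrac12.
\]
For any other $v_1$, the interval $[v_1-r,v_1+r]$ misses these sets and lies in one dyadic interval of length $2^{-J}$. Then
\[
\ell(r)\le2^{-J}\sum_{j>J}2^{-j\gamma}\le C\eps^{1+\gamma}.
\]
This event has probability at least $c$. On it, Lemma \ref{trap} with $h=1$ gives $N(\eps)\ge\eps/(M\ell(2M\eps))\ge c\,\eps^{-\gamma}$.
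\end{proof}

\section{The four methods on the regression model}\label{sec5}
We return to \eqref{reg}, with $\theta=p-1$, and write $q(t)=\frac{\lambda p}2\operatorname{sgn}(t)|t|^\theta$. A change of $b$ perturbs the gradient only within the row space of $A$. Since $A$ may have fewer rows than columns, the upper bound needs its own proof.

\subsection{The method with the cap}
Let $x^*(b)$ be the minimizer of \eqref{reg}, and put $m(b)=\min_i|q(x_i^*(b))|$.

\begin{theorem}\label{regthm}
(i) Let $A$ have no zero column, let $x_0$ be fixed, and let $b$ have a bounded density with bounded support. There is a constant $C$ such that, for all $\eta>0$, $0<\eps\le1/2$ and all admissible sequences from $x_0$,
\[
N(\eps)\le Cm(b)^{-\gamma}\log(1/\eps),\qquad\mathbb P(m(b)\le\eta)\le C\eta,\qquad\E N(\eps)\le C\,\Phi_{p-1}(1/\eps).
\]
(ii) For all $p\in(1,2)$ and $\lambda,\kappa>0$, there are $A=\operatorname{diag}(a,1)$ with $a>0$, a point $x_0$ and $c>0$ such that, for $b$ uniform on $[-1,1]^2$, MPRP with the exact search has
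\[
\E N(\eps)\ge c\,\Phi_{p-1}(1/\eps),\qquad0<\eps\le1/8.
\]
\end{theorem}
\begin{proof}
(i) Let $b$ range over a ball $\mathcal B$ containing the support. All initial level sets lie in one ball $\mathcal X$. On $\mathcal X$, the function $f$ is strongly convex and satisfies \eqref{holder}, uniformly in $b$. For $x\in\mathcal X$ we therefore have
\[
f(x)-f(x^*)\le C\|\nabla f(x)\|^2,\qquad
|q(x_i)-q(x_i^*)|\le\|\nabla f(x)\|+\|A\|^2\|x-x^*\|\le C_1\|\nabla f(x)\|,
\]
where $x_i$ denotes the $i$th entry of $x$.

Write $m=m(b)$, and consider an iterate with $r\le\|g_k\|<2r$. By \eqref{basic} and \eqref{holder}, $\|s_k\|\ge cr^{1+\gamma}$. Suppose also that $6C_1r\le m$. Define $\bar x$ as in the proof of \eqref{step}. The segment $[x_k,\bar x]$ lies in $\mathcal X$, and $\|\nabla f\|\le3r$ on it. At its points, every entry satisfies $|q(x_i)|\ge m/2$. Since $m$ is bounded, this gives $\|\nabla^2f\|\le Cm^{-\gamma}$ there, and hence $\|s_k\|\ge crm^\gamma$.

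In all cases, then, the iteration decreases $f$ by at least $cr^2(r+m)^\gamma$. At the first such iterate, $f-f(x^*)\le Cr^2$. So the number $n_r$ of such iterates satisfies
\begin{equation}\label{nr}
n_r\le C(r+m)^{-\gamma}.
\end{equation}
Summing over powers of two $r>\eps/2$ proves the first claim.

Let $A_i$ be the columns of $A$, and let $e=b-Ax^*(b)$. Optimality says $q(x_i^*)=\langle A_i,e\rangle$. As in \cite{SM}, we invert $q$ to obtain a $C^1$ equation:
\[
b=\Psi(e):=e+\sum_jA_j\,q^{-1}(\langle A_j,e\rangle).
\]
The Jacobian of $\Psi$ is symmetric with eigenvalues at least $1$, so $\Psi$ is a $C^1$ diffeomorphism. For $b\in\mathcal B$ this Jacobian is also bounded above. The derivative of $b\mapsto q(x_i^*(b))$ in the direction $A_i$ is thus
\[
\langle A_i,D\Psi(e)^{-1}A_i\rangle\ge c.
\]
Fubini's theorem gives $\mathbb P(|q(x_i^*)|\le\eta)\le C\eta$, and a union bound gives the second claim. Splitting the range of $m$ dyadically in \eqref{nr} now yields $\E n_r\le C\sum_{r\le t\le1}t^{1-\gamma}$ for $r\le1$. The scales $r>1$ contribute $O(1)$, and \eqref{phi} gives the third claim.

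(ii) Choose $\zeta_0>0$ with $\zeta_0+q(\zeta_0)=1/4$, and put $h=1+q'(\zeta_0)$ and $a^2=Mh$. Choose $\xi_0$ with $a^2\xi_0+q(\xi_0)=\frac12\tan(\omega/2)$. Then
\[
g_0=\big(\tfrac12\tan(\omega/2)-ab_1,\ \tfrac14-b_2\big).
\]
For $b$ in a small square about $(0,3/4)$, the hypotheses of Lemma \ref{trap} hold and $|w_0|\ge1/4$. With \eqref{ell} we obtain
\[
N(\eps)\ge c\int_\eps^{1/4}(r+|b_1|)^{-\gamma}\,\frac{dr}r.
\]
Integrate over the square and use \eqref{phi}.
\end{proof}

Thus MPRP converges linearly for almost every $b$. The transition at $p=3/2$ comes from rare data: the tail bound on $m(b)$ makes $m(b)^{-\gamma}$ integrable only for $\gamma<1$. A small number of random trials is unlikely to reveal it.

\subsection{The methods without the cap}
Let $A$ be a nonsingular diagonal $2\times2$ matrix. Up to a constant, $f=\varphi(\xi)+\psi(\zeta)$, where $\varphi$ and $\psi$ have minimum value $0$, attained at $\xi^*$ and $\zeta^*$. We keep the notation of Section \ref{sec4}, and put $F_k=\varphi(\xi_k)+\psi(\zeta_k)$ and $K=8/\theta$.

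\begin{lemma}\label{regular}
For all $s,t\in\R$,
\begin{align}
\varphi(s)-\varphi(t)-\varphi'(t)(s-t)&\ge\tfrac\theta4(\varphi'(s)-\varphi'(t))(s-t),\label{r1}\\
|\varphi'(s)|\,|t-\xi^*|&\le K\max\{\varphi(s),\varphi(t)\}.\label{r2}
\end{align}
The same holds for $\psi$ and $\zeta^*$.
\end{lemma}
\begin{proof}
Let $I$ be a compact interval and $T=\max_{z\in I}|z|$. Then $\int_I\theta|z|^{\theta-1}dz\le2T^{\theta-1}|I|$. Indeed, if $0\in I$, the integral is at most $2T^\theta$ and $|I|\ge T$. Otherwise it equals $T^\theta-(T-|I|)^\theta\le T^{\theta-1}|I|$. Hence $\varphi''$ satisfies Muckenhoupt's $A_1$ condition
\[
\int_I\varphi''\le\frac2\theta\,|I|\inf_I\varphi''.
\]
For the interval $I$ between $s$ and $t$, the left side of \eqref{r1} is at least $\frac12|I|^2\inf_I\varphi''$. This proves \eqref{r1}.

Next let $I$ have center $\xi^*$ and half-length $l=\max\{|s-\xi^*|,|t-\xi^*|\}$. The left side of \eqref{r2} is at most $\frac4\theta l^2\inf_I\varphi''$, while $\max\{\varphi(s),\varphi(t)\}\ge\frac12l^2\inf_I\varphi''$.
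\end{proof}

For an exact step, adding \eqref{r1} over the two coordinates gives
\begin{equation}\label{dec}
F_k-F_{k+1}\ge\tfrac\theta4\langle y_k,x_{k+1}-x_k\rangle=-\tfrac\theta4\langle g_k,x_{k+1}-x_k\rangle.
\end{equation}
In particular, the exact steps in Theorem \ref{regthm}(ii) are themselves Wolfe steps when $\rho\le\theta/4$. This includes the values $p=3/2$, $\rho=0.1$ used in \cite{LNZ}.

\begin{theorem}\label{prp}
Let $A$ be nonsingular, diagonal and $2\times2$, and let $b$ and $x_0$ be arbitrary. Let $D$ be the diameter of the initial level set, and $G$ the maximum of $\|\nabla f\|$ on it. With the exact search, PRP, PRP+ and PRP-Y satisfy
\[
F_k\le GD\,e^{1-k/C_p},
\]
where $C_p$ depends only on $p$. Consequently $N(\eps)=O(\log(1/\eps))$, uniformly for $b$ in a bounded set.
\end{theorem}
\begin{proof}
Note that $F_0\le GD$. If $g_0$ has a zero entry, the method reaches the minimizer in at most one step. Otherwise $d_0$ is inward. Fix $N$ with $F_N>0$. By Lemma \ref{turn}, each of the steps $0,\dots,N-1$ is a $u$-step or a $w$-step. We divide them into maximal runs of one type.

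In a $u$-step, $\xi$ crosses $\xi^*$, while $\zeta$ approaches $\zeta^*$ without crossing it. Therefore
\begin{equation}\label{ustep}
F_{k+1}\le\psi(\zeta_k),\qquad F_k-F_{k+1}\ge\tfrac\theta4\max\{\varphi(\xi_k),\varphi(\xi_{k+1})\}.
\end{equation}
For the first inequality, compare $x_{k+1}$ with the point of the step where $\xi=\xi^*$. The second follows from \eqref{dec} and $\varphi(\xi)\le|\varphi'(\xi)||\xi-\xi^*|$. Symmetric inequalities hold for a $w$-step.

\emph{The number of runs.} If steps $k-1$ and $k$ have different types, then $F_{k-1}-F_{k+1}\ge\frac\theta4F_k$, and so $F_{k-1}\ge(1+\frac\theta4)F_{k+1}$. Hence there are at most $1+C_p\log(F_0/F_N)$ runs.

\emph{The length of a run.} By symmetry, consider a run of $u$-steps $i,\dots,j-1$ with $j-i\ge3$. Put $z_k=|u_k/w_k|$, and $\eta_k=w_{k+1}/w_k\in(0,1)$ within the run. For these three methods Lemma \ref{turn} gives $\chi_{k+1}\le\hat\chi_k$. Using $1/(1-\eta)\ge4\eta$, we get for $i\le k\le j-3$
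\[
z_{k+2}=\cot\chi_{k+1}\ge\frac{|\Delta u_k|}{|\Delta w_k|}
=\frac{z_k+\eta_kz_{k+1}}{1-\eta_k}\ge4\eta_k^2(z_k+z_{k+1}).
\]
With $W=|w_i/w_{j-1}|$, iterating this inequality yields
\begin{equation}\label{run}
4^{j-i-2}\le W^2\,\frac{z_{j-1}}{z_i+z_{i+1}}.
\end{equation}
By \eqref{ustep} and \eqref{r2},
\begin{equation}\label{wbound}
F_j\le|w_{j-1}||\zeta_{j-1}-\zeta^*|,\qquad|w_i||\zeta_{j-1}-\zeta^*|\le KF_i.
\end{equation}
Thus $W\le KF_i/F_j$.

If $i\ge1$, then step $i-1$ is a $w$-step. Its exactness and \eqref{ustep} give
\[
|u_i||\xi_{i-1}-\xi^*|\ge|u_i||\xi_i-\xi_{i-1}|=|w_i||\zeta_i-\zeta_{i-1}|\ge\psi(\zeta_i)\ge F_j.
\]
Also $|u_{j-1}||\xi_{i-1}-\xi^*|\le KF_{i-1}$ by \eqref{r2}. So $z_{j-1}/z_i=W|u_{j-1}/u_i|\le WKF_{i-1}/F_j$, and \eqref{run} becomes
\[
4^{j-i-2}\le(KF_{i-1}/F_j)^4.
\]
If $i=0$, then $z_0z_1=1$ because $g_1\perp g_0$, so $z_0+z_1\ge2$. By \eqref{wbound}, $z_{j-1}\le GD/F_j$. Now \eqref{run} gives $4^{j-2}\le K^2(GD/F_N)^3$.

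Take logarithms and add over the runs, counting at most two steps for each shorter run. The terms $\log(F_{i-1}/F_j)$ sum to at most $2\log(F_0/F_N)$. We obtain $N\le C_p(1+\log(GD/F_N))$, which is the stated rate.

Finally, \eqref{holder} holds for $\|x-x'\|\le1$ with some $H\ge1$ independent of $b$. If $\|g_k\|\ge\eps$ and $\eps\le1$, a step of length $(\eps/2H)^{1/\theta}$ along $-g_k$ shows that $F_k\ge\frac\eps2(\eps/2H)^{1/\theta}$. This gives the bound on $N(\eps)$.
\end{proof}

Table \ref{tab} collects the conclusions of Theorems \ref{regthm} and \ref{prp}.

\begin{table}[h]
\centering
\caption{$\E N(\eps)$ on the instances of Theorem \ref{regthm}(ii), with the exact search.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method&$3/2<p<2$&$p=3/2$&$1<p<3/2$\\
\midrule
MPRP&$\Theta(\log\frac1\eps)$&$\Theta(\log^2\frac1\eps)$&$\Theta(\eps^{-(3-2p)/(p-1)})$\\[2pt]
PRP, PRP+, PRP-Y&$O(\log\frac1\eps)$&$O(\log\frac1\eps)$&$O(\log\frac1\eps)$\\
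\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec6}
On randomly perturbed tame functions, adequate descent and Wolfe steps guarantee an expected cost of $O(\log(1/\eps))$ exactly when the H\"older exponent exceeds $1/2$. MPRP attains the upper bound in all three regimes, and its cap can turn a logarithmic expected cost into a polynomial one.

The constants in Theorem \ref{main} depend on the tame family, and hence on the dimension. The lower bounds are proved for the exact search, and we have not extended them to the interpolation search of \cite{LNZ}. Theorem \ref{prp} concerns separable problems in the plane; we do not know whether the uncapped methods keep a logarithmic expected cost for general $A$.

\end{document}
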